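# The (≥ p) subproblem of the Hamiltonian p-median problem: an entropy bound and a trade-off between time and strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulations of the Hamiltonian p-median problem combine constraints that allow at most $p$ circuits with constraints that require at least $p$. This paper asks how hard the second requirement is by itself. Let $z_p$ be the minimum cost of covering a complete digraph on $n$ nodes with at least $p$ disjoint circuits. For integer costs and $2\le q\le p\le n/2$, we compute a number between $z_q$ and $z_p$ deterministically in time $(Cq)^{(q-1)n/p}$ times a polynomial, where $C$ is an absolute constant. For fixed $q$, this is polynomial when $p=\Omega(n/\log n)$. Under the exponential time hypothesis, the order of the exponent is optimal for fixed $q$ whenever $p=o(n/\log n)$ is nondecreasing and computable in polynomial time. The algorithm rests on a bound on the number of near-optimal assignments. The same bound shows that every point of the assignment polytope with entropy at least $n\ln(Cq)$ is a convex combination of covers with at least $q$ circuits, which is sharp up to $C$. We also give an unconditional lower bound on the size of extended formulations. For symmetric costs with two-node circuits allowed, we compute $z_p$ in polynomial time for every fixed $p$.

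**Keywords:** Combinatorial optimization; Hamiltonian p-median; assignment polytope; permanents; extended formulations.

## 1 Introduction

The asymmetric *Hamiltonian p-median problem* (HpMP), due to Branco & Coelho (1990), asks for a cheapest partition of the $n$ nodes of a digraph into $p$ circuits. Its formulations usually add two groups of constraints to the assignment relaxation. The $(\le p)$ constraints exclude solutions with too many circuits, and the $(\ge p)$ constraints exclude solutions with too few.

Work on the second group has concentrated on valid inequalities (see, e.g., Gollowitzer et al. 2014, Bektaş et al. 2019, Barbato & Gouveia 2023). Bektaş et al. (2019) single out this group as the one that is difficult to characterize. They also observe that it usually determines their bound by itself when $p$ exceeds the number of circuits in the assignment solution. The $(\le p)$ subproblem is a generalization of the traveling salesman problem. We know of no study of the complexity of the $(\ge p)$ subproblem as a function of $p$. For $p=2$ it reverses the traveling salesman problem, since it asks for the cheapest assignment that *has* a subtour.

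Let $z_p$ be the minimum cost of a solution with at least $p$ circuits, so that $z_1$ is the assignment bound. Any relaxation of the $(\ge p)$ subproblem returns a value of at most $z_p$. Our question is how much work it takes to guarantee that this value is at least $z_q$, for a given $q\le p$. The case $q=2$ is a very modest demand: a method that is told to produce $p$ circuits should at least account for the cost of producing two.

For fixed $q$, the answer is $2^{\Theta(n/p)}$ up to polynomial factors, in the following sense.

- For integer costs and $2\le q\le p\le n/2$, such a value can be computed in time $(Cq)^{(q-1)n/p}$ times a polynomial (Proposition 5). For fixed $q$, this is polynomial when $p=\Omega(n/\log n)$, whereas enumerating the node sets of short circuits is polynomial only when $p=\Omega(n)$.
- If $p=o(n/\log n)$ is nondecreasing and computable in polynomial time, the exponential time hypothesis (ETH) excludes time $2^{o(n/p)}$, and hence polynomial time, even for $q=2$ (Proposition 7).

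The main step is structural. If $z_q>z_1$, then only $(Ctq)^n$ assignments cost at most $z_1+t(z_q-z_1)$, for every integer $t\ge1$ (Proposition 3). This is analogous to the bound on near-minimum cuts of Karger & Stein (1996). It implies that no valid $(\ge q)$ inequality can cut off a point of the assignment polytope whose entropy is at least $n\ln(Cq)$ (Proposition 4).

The closest earlier result is due to Sivashankar (2026), whose work on zero-sum cycles shows that every $d$-regular digraph has a cover with $\Omega(d)$ circuits. That proof evaluates a circuit-counting polynomial at negative integers, as does our Proposition 1. The comparison of permanents with determinants goes back to Friedland (1989). Proposition 4 needs no regularity, and it replaces the existence of one good cover by membership in the convex hull, which is what a statement about arbitrary costs requires.

On the hardness side, the closest work is that of Hörsch et al. (2025), who encode permutation programs in covers to prove NP-hardness under parity constraints. We also use permutation programs. Their digraphs have superlinear size and an extra circuit for each variable. Ours have linear size and no extra circuits, and both properties are needed for the tight bound.

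Section 2 fixes the notation. Section 3 proves the counting and entropy bounds, and Section 4 describes the algorithm. Section 5 contains the lower bounds on running time and on the size of formulations. Section 6 treats symmetric instances, and Section 7 concludes.

## 2 The (≥ p) subproblem

### 2.1 Covers and bounds

Let $G=(V,A)$ be the complete loopless digraph on $V=\{1,\dots,n\}$, with arc costs $c$. A *cover* is a set of node-disjoint circuits containing every node. Two-node circuits are allowed, except in Section 6.2. We identify a cover with its successor permutation $\sigma$ and with its incidence vector.

For $1\le p\le n/2$, let $P_p$ be the convex hull of the covers with at least $p$ circuits, and let $z_p=\min\{c\cdot x:x\in P_p\}$. Thus $P_1$ is the assignment polytope. For $2\le q\le p\le n/2$, the *$(q,p)$-bounding problem* is the following: given integer costs, find an integer $b$ with
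$$z_q\le b\le z_p .$$
Any such $b$ is a lower bound for the HpMP.

Subtracting an optimal dual solution of the assignment problem changes the cost of every cover by the same amount. We may therefore *normalize* the costs so that $c\ge0$ and $z_1=0$. This takes polynomial time and can be done so that integer costs remain integer.

For a square matrix $M$ and a permutation $\pi$, we write $M^\pi=\prod_iM_{i\pi(i)}$. We denote the number of cycles of $\pi$ by $\operatorname{cyc}(\pi)$, and the principal submatrix on $S$ by $M[S]$. The *entropy* of $x\in P_1$ is $h(x)=\sum_{(i,j)\in A}x_{ij}\ln(1/x_{ij})$.

### 2.2 Two inequalities for permanents

We use the van der Waerden inequality in the form given by Gurvits (2008): every nonnegative $m\times m$ matrix $M$ satisfies
$$\operatorname{per}M\ \ge\ e^{-m}\inf_{s>0}\frac{\prod_i\sum_jM_{ij}s_j}{\prod_js_j}.$$
Applying the weighted arithmetic-geometric mean inequality to each row gives, for every doubly stochastic matrix $x$,
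$$\operatorname{per}M\ \ge\ e^{-m}\prod_{x_{ij}>0}(M_{ij}/x_{ij})^{x_{ij}}.\tag{1}$$
For a complex $m\times m$ matrix $Y$, applying Hadamard's inequality to $(Y_{ij}\sqrt{s_j})$ gives
$$|\det Y|^2\ \le\ e^m\operatorname{per}\big(|Y_{ij}|^2\big).\tag{2}$$

## 3 Near-optimal covers and points of high entropy

Throughout this section, $2\le q\le n/2$. In Sections 3.1 and 3.2 the costs are normalized real numbers and $\Delta=z_q>0$. Every cover of cost less than $\Delta$ thus has fewer than $q$ circuits. We set
$$d=2\cdot10^6q,\qquad K=3\cdot10^8,$$
and make no attempt to optimize these constants.

### 3.1 Covers with few choices of successor

If $r$ nodes have $d$ possible successors each and the others have one, there are at most $d^r$ covers. The next result shows that far fewer of them can be cheap.

**Proposition 1.** *Let $R\subseteq V$ and $r=|R|$. Suppose that each node of $R$ has a list of at most $d$ permitted successors and that each other node has one. Then at most $(20\sqrt{qd})^r$ covers respect the lists and cost at most $\Delta/2$.*

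*Proof.* We may assume that $r\ge1$ and that some cover respects the lists. The arcs prescribed for the nodes outside $R$ form disjoint circuits and $r$ paths, possibly single nodes, each ending in a node of $R$. For $i,j\in R$, set $L_{ij}=1$ if the first node of the path ending in $j$ is in the list of $i$, and $L_{ij}=0$ otherwise.

The covers that respect the lists correspond to the permutations $\pi$ of $R$ with $L^\pi=1$. The cover corresponding to $\pi$ has at least $\operatorname{cyc}(\pi)$ circuits, and its cost has the form $c(\pi)=c_0+\sum_ic'_{i\pi(i)}$.

Let $\varphi(s)=\max\{0,1-|s|/\Delta\}$, and define
$$F(u)=\sum_\pi L^\pi\,\varphi(c(\pi))\,u^{\operatorname{cyc}(\pi)}.$$
The number of covers to be counted is at most $2F(1)$. Since $\varphi$ vanishes on costs of at least $\Delta$, the degree of $F$ is at most $\rho=\min\{q-1,r\}$. The finite difference of order $\rho+1$ at the points $1,0,\dots,-\rho$ is therefore zero. As $F(0)=0$, this gives
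$$F(1)\le2^{\rho+1}\max_{1\le k\le\rho}|F(-k)|.\tag{3}$$

The function $\varphi$ is a characteristic function: $\varphi(s)=\mathbb E\,e^{\mathrm i\theta s}$, where $\theta$ has the Fejér density $(1-\cos\Delta\theta)/(\pi\Delta\theta^2)$. Hence $|F(-k)|$ is at most the supremum over $\theta$ of the absolute value of
$$\sum_\pi Y^\pi(-k)^{\operatorname{cyc}(\pi)}=\sum_{(R_1,\dots,R_k)}\ \prod_{a=1}^k\det(-Y[R_a]),\qquad\text{where } Y_{ij}=L_{ij}e^{\mathrm i\theta c'_{ij}}.$$
The second sum is over the $k^r$ ordered partitions of $R$ into possibly empty classes. The identity follows by giving each cycle of $\pi$ one of $k$ colors. By the Cauchy–Schwarz inequality and (2),
$$|F(-k)|^2\le(ek)^r\sum_{(R_1,\dots,R_k)}\prod_{a=1}^k\operatorname{per}L[R_a]=(ek)^r\sum_\pi L^\pi k^{\operatorname{cyc}(\pi)}.$$

To bound the last sum, choose the values of $\pi$ one at a time. Each step has at most $d$ choices, and at most one of them closes a cycle. The sum is thus at most $(d+k)^r\le(2d)^r$. By (3),
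$$2F(1)\le2^{r+2}(2eqd)^{r/2}\le(20\sqrt{qd})^r.\qquad\square$$

### 3.2 Cheap pieces of the exchange digraph

Fix a cover $\sigma_0$ of cost zero. The *exchange digraph* has node set $V$, and has an arc $(i,j)$ of cost $c_{i,\sigma_0(j)}$ whenever $j\ne i$ and $\sigma_0(j)\ne i$. We speak of cycles in this digraph and of circuits in $G$.

A *packing* is a set of node-disjoint cycles. We view it as a permutation $\tau$ that fixes the remaining nodes. The map $\tau\mapsto\sigma_0\circ\tau$ is a cost-preserving bijection from packings to covers.

Let $\delta=\Delta/6$. A *piece* on a nonempty set $U\subseteq V$ is a packing or a path of the exchange digraph that has node set exactly $U$ and cost at most $\delta$.

**Proposition 2.** *At most $d^{|U|}$ pieces on $U$ are packings, and at most $d^{|U|}$ are paths with given first and last nodes.*

*Proof.* Suppose that one of these families, say $\mathcal F$, is larger. We regard its members as arc sets.

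*Step 1: a regular digraph of low cost.* For an arc set $T$, let $\mathcal F_T$ be the set of members containing $T$. As in Alweiss et al. (2021), choose an inclusion-maximal $T$ with $|\mathcal F_T|\ge d^{-|T|}|\mathcal F|$. Then $|T|\le|U|$ and $|\mathcal F_T|>1$, so $T$ is a proper subset of each member of $\mathcal F_T$. By maximality, each arc outside $T$ lies in less than a fraction $1/d$ of $\mathcal F_T$.

Call the path components of $(U,T)$, including single nodes, *blocks*. In a member of $\mathcal F_T$, each arc outside $T$ joins the last node of a block to the first node of a block. Averaging over $\mathcal F_T$ gives a matrix $y$, indexed by the blocks, with entries at most $1/d$ and cost at most $\delta$.

In the packing case, $y$ is doubly stochastic, and we call every block *inner*. In the path case there is a first block, whose column is zero, and a different last block, whose row is zero. All other row and column sums are one, the diagonal is zero, and we call the remaining blocks *inner*.

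By integrality of capacitated transportation polytopes, there is a 0–1 matrix $H$ within the support of $y$ that has the same row and column sums as $dy$ and costs at most $d\delta$. We regard $H$ as a digraph on the blocks. Let $m$ be the number of inner blocks. We have $m\ge1$ in both cases, since a nonzero row of $H$ has $d\ge2$ nonzero entries.

*Step 2: removing the ends of the path.* In the packing case, put $H'=H$ and $g_B=0$ for all blocks $B$.

In the path case, $H$ is a flow of value $d$ from the first block to the last. Let $H_0\subseteq H$ be a flow of value $d$ with as few arcs as possible. It is acyclic, it is a union of $d$ arc-disjoint paths, and it contains all arcs at the first and last blocks. Put $H'=H-H_0$, and let $g_B$ be the outdegree in $H_0$ of the inner block $B$.

Number the $m+2$ blocks in a topological order of $H_0$, and call the difference between the numbers of the two ends of an arc its *span*. The total span of $H_0$ is at most $d(m+1)$. The arcs leaving $B$ have distinct spans, which sum to at least $g_B^2/2$. Therefore, in both cases,
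$$\sum_Bg_B^2\le4dm,\qquad\text{and so}\qquad\frac1m\sum_Bg_B\le2\sqrt d.\tag{4}$$
On the inner blocks, the matrix $M=H'+\operatorname{diag}(g)$ has all row and column sums equal to $d$. Its two summands have disjoint supports.

*Step 3: many cheap selections.* A *selection* consists of a set $W$ of inner blocks and a permutation of $W$ along arcs of $H'$. Its *weight* is $\prod_{B\notin W}g_B$, and its cost is the cost of the arcs of $H'$ that it uses. The total weight of all selections is $\operatorname{per}M\le d^m$.

Put $\lambda=2m/\delta$. Multiply each entry of $H'$ by $e^{-\lambda w}$, where $w$ is its cost, and apply (1) to the resulting version of $M$ with $x=M/d$. Since $H'$ costs at most $d\delta$,
$$\sum_{\text{selections}}(\text{weight})\,e^{-\lambda(\text{cost})}\ \ge\ e^{-m}d^me^{-\lambda\delta}=d^me^{-3m}.$$
The selections of cost above $2\delta$ contribute at most $d^me^{-4m}$ to this sum. The others thus have total weight at least $d^m(e^{-3m}-e^{-4m})\ge(d/e^4)^m$.

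*Step 4: few cheap selections.* A selection of cost at most $2\delta$ links the blocks in $W$ into a packing of cost at most $3\delta=\Delta/2$. For fixed $W$, distinct selections give distinct covers. In these covers, the last node of each block in $W$ has at most $d$ possible successors, and every other node has one. Proposition 1, the arithmetic-geometric mean inequality and (4) give
$$(d/e^4)^m\le\sum_W(20\sqrt{qd})^{|W|}\prod_{B\notin W}g_B=\prod_B\big(20\sqrt{qd}+g_B\big)\le(22\sqrt{qd})^m.$$
Hence $d\le(22e^4)^2q<1.5\cdot10^6q$, a contradiction. $\square$

### 3.3 The counting bound and the entropy bound

We can now count covers whose cost is well above $z_q$, by cutting them into pieces.

**Proposition 3.** *Let the costs be real, with $z_q>z_1$. For every integer $t\ge1$, at most $(Ktq)^n$ covers cost at most $z_1+t(z_q-z_1)$.*

*Proof.* Normalize the costs, and consider a packing of cost at most $t\Delta=6t\delta$.

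Take a cycle of the packing with cost $\gamma>\delta$. Lay its arcs along $[0,\gamma)$ as consecutive half-open intervals with lengths equal to their costs, and delete each arc whose interval contains a multiple of $\delta$. This leaves at most $\lceil\gamma/\delta\rceil\le2\gamma/\delta$ paths, each of cost at most $\delta$.

Put each of the other cycles in its own group, and merge groups for as long as two of them have total cost at most $\delta$. At the end, at most one group costs $\delta/2$ or less. Altogether, the packing has been split into at most $12t+1$ node-disjoint pieces.

Number the pieces so that the paths from each cut cycle appear consecutively and in cyclic order. The packing is determined by the following data.

1. For each node, the number of its piece, or the fact that it is in none. There are at most $(14t)^n$ possibilities.
2. For each piece, whether it is a group, the last path of a cycle, or another path. There are at most $3^n$ possibilities.
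3. The first and last nodes of each path. There are at most $\prod_U|U|^2\le3^n$ possibilities.
4. The pieces themselves. By Proposition 2, there are at most $d^n$ possibilities.

The product is $(126td)^n\le(Ktq)^n$. $\square$

For normalized costs with $z_q>0$, grouping the covers by cost gives
$$\sum_\sigma2^{-n\,c(\sigma)/z_q}\le\sum_{t\ge1}(Ktq)^n2^{-n(t-1)}\le\Big(Kq\sum_{t\ge1}t\,2^{1-t}\Big)^n=(4Kq)^n.\tag{5}$$

**Proposition 4.** *If $x\in P_1$ and $h(x)\ge n\ln(22Kq)$, then $x\in P_q$. In particular, this holds if $x_{ij}\le1/(22Kq)$ for every arc.*

*Proof.* If $x\notin P_q$, there is a cost vector with $c\cdot x<z_q$. After normalization, $0\le c\cdot x<z_q$. Let $M$ have zero diagonal and off-diagonal entries $2^{-nc_{ij}/z_q}$. By (5) and (1),
$$(4Kq)^n\ge\operatorname{per}M\ge e^{-n}\,e^{h(x)}\,2^{-n\,c\cdot x/z_q}\ge(2e)^{-n}e^{h(x)}.$$
Hence $h(x)\le n\ln(8eKq)<n\ln(22Kq)$. $\square$

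Only the constant can be improved. Suppose that $q-1$ divides $n$, and arrange the nodes cyclically in groups of $q-1$. Put $x_{ij}=1/(q-1)$ on every arc from a group to the next. Then $h(x)=n\ln(q-1)$. Every circuit in the support meets the first group, so $x\notin P_q$.

## 4 An algorithm for the bounding problem

The idea is as follows. If there are many cheap covers, then (5) certifies that one of them has at least $q$ circuits. Otherwise, a single stochastic matrix gives weight at least $(Cq)^{-n}$ to every cheap cover. A cheap cover with $p$ circuits then has circuits of weight at least $(Cq)^{-n/p}$, which can be found by enumeration.

We use the scaling theorem of Linial et al. (2000). Given a nonnegative rational $n\times n$ matrix with positive permanent, one can find in deterministic polynomial time positive row and column multipliers that make all row sums equal to one and bring all column sums within $1/(2n)$ of one.

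**Proposition 5.** *For $2\le q\le p\le n/2$, the $(q,p)$-bounding problem can be solved deterministically in time $(176Kq)^{(q-1)n/p}$ times a polynomial in the input size.*

*Proof.* Normalize the costs. For an integer $b\ge0$, we describe a test that returns a true statement, either "$z_q\le b$" or "$z_p>b$". Binary search between $-1$ and $n\max c_{ij}$ then finds a $b$ with $z_q\le b$ and $z_p>b-1$, which solves the problem.

*Scaling.* Set $M_{ij}=2^{-\lfloor nc_{ij}/(b+1)\rfloor}$ if $i\ne j$ and $c_{ij}\le b$, and $M_{ij}=0$ otherwise. The entries have $O(n)$ bits, and $\operatorname{per}M\ge1$ because $z_1=0$. Let $X$ be the scaled matrix, and let $1/\Gamma$ be the product of all the multipliers. Then $X^\sigma=M^\sigma/\Gamma$ for every $\sigma$.

For sets $I$ of rows and $J$ of columns with $|I|+|J|>n$, we have
$$\sum_{i\in I,\,j\in J}X_{ij}\ \ge\ |I|-(n-|J|)-\tfrac12\ \ge\ \tfrac12(|I|+|J|-n).$$
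By the max-flow/min-cut theorem, $2X$ is entrywise at least some doubly stochastic matrix. Inequality (1) thus gives $\operatorname{per}X\ge(2e)^{-n}$.

If $z_q\ge b+1$, then (5) gives $\operatorname{per}M\le2^n(4Kq)^n$, and so
$$\Gamma=\operatorname{per}M/\operatorname{per}X\le(44Kq)^n.$$
If $\Gamma$ exceeds this value, the test therefore returns "$z_q\le b$". Otherwise, every cover $\sigma$ of cost at most $b$ satisfies
$$X^\sigma\ge2^{-n}/\Gamma\ge(88Kq)^{-n}.\tag{6}$$

*Enumeration.* Consider the following random process, which starts at a given node and runs for $q-1$ rounds. In each round, it first walks according to $X$ until it returns to the starting node of the round. It then increases the index of that node by one, modulo $n$, and repeats this until a fair coin, tossed after each increase, shows heads. The node reached is the start of the next round.

Let $\eta=(176Kq)^{-\lceil(q-1)n/p\rceil}$. For each starting node, explore the tree of partial runs to a depth of $2n$ random steps, discarding those of probability less than $\eta$. At most $1/\eta$ partial runs survive at each depth.

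Whenever a complete run traces $q-1$ node-disjoint circuits that leave at least two nodes uncovered, solve the assignment problem on the uncovered nodes. This gives a cover with at least $q$ circuits. If one of these covers costs at most $b$, return "$z_q\le b$". If none does, return "$z_p>b$".

*Correctness.* Suppose that a cover $\sigma$ of cost at most $b$ has $k\ge p$ circuits. Take the node of lowest index in each circuit as its acting depot, and order the circuits cyclically by depot. Let $\gamma_j$ be the difference, modulo $n$, from the $j$th depot to the next one, so that $\sum_j\gamma_j=n$. Let $\omega_j$ be $2^{-\gamma_j}$ times the product of the entries of $X$ along the $j$th circuit.

By (6), $\prod_j\omega_j\ge(176Kq)^{-n}$. Taking the geometric mean over all $k$ windows of $q-1$ cyclically consecutive circuits, some window has product at least $(176Kq)^{-(q-1)n/k}\ge\eta$.

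This product is the probability of the run that starts at the first depot of the window and traces its circuits in order. That run has at most $n$ walk steps and $n$ coin tosses, so it is explored. The remaining circuits of $\sigma$, of which there is at least one, show that the resulting cover costs at most $b$. $\square$

When the test stops at the scaling stage, it certifies that a cover exists without producing one. The algorithm thus delivers a bound, and not necessarily a solution.

## 5 Lower bounds

### 5.1 A digraph whose circuits count satisfied formulas

The construction uses the relation between trees and products of transpositions (Dénes 1959), in the spirit of the reductions of Cook & McKenzie (1987).

**Proposition 6.** *Let $\Phi_1,\dots,\Phi_k$ be formulas in conjunctive normal form, possibly sharing variables, each with at least two clauses and no empty clause. Let $s$ be the total number of literal occurrences. For every $n\ge6s$, one can construct in polynomial time a simple digraph $D$ on $n$ nodes, with indegrees and outdegrees at most two, such that:*

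1. *the covers in $D$ correspond bijectively to the truth assignments, and the value of each variable is a coordinate of the incidence vector;*
2. *an assignment satisfying exactly $\nu$ of the formulas corresponds to a cover with exactly $1+2\nu$ circuits.*

*Proof.* Let $S$ be the set of literal occurrences, and let $0$ be an additional element. For $u\in S$, let $f^+(u)$ be the first occurrence in the next clause of the same formula, in cyclic order. Let $f^-(u)$ be the next occurrence in the clause of $u$, or $0$ if there is none.

Given a truth assignment, put $f(u)=f^+(u)$ if the literal $u$ is true, and $f(u)=f^-(u)$ otherwise. The map $f$ has one cycle for each satisfied formula and no other cycle. The multigraph on $S\cup\{0\}$ with edges $\{u,f(u)\}$, $u\in S$, therefore consists of a tree containing $0$ and $\nu$ components with exactly one cycle each.

We claim that the product of the transpositions $(u\ f(u))$, in any order, has $1+2\nu$ cycles. Different components commute, and multiplying by a transposition either merges two cycles or splits one. Over a tree every step is a merge, and the product is a single cycle. In any other component, shift the factors cyclically until an edge of the cycle comes last. This conjugates the product, and the last factor splits a single cycle into two. The claim follows.

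For each $u\in S$, create two *gates*. The gate on $\{u,f^+(u)\}$ is active when $u$ is true, and the gate on $\{u,f^-(u)\}$ is active when $u$ is false. Order the $2s$ gates cyclically. For each gate $a$ and each of its two elements $v$, create a node $(v,a)$, and let $a_v$ be the next gate containing $v$. Every element lies in at least two gates, so $a_v\ne a$. A gate $a$ on $\{u,v\}$ receives four arcs:

- the *straight* arcs $(u,a)\to(u,a_u)$ and $(v,a)\to(v,a_v)$;
- the *crossing* arcs $(u,a)\to(v,a_v)$ and $(v,a)\to(u,a_u)$.

A cover uses either both straight arcs or both crossing arcs of each gate. Its circuits correspond to the cycles of the product of the transpositions of the crossed gates.

It remains to force the crossed gates to be the active gates of some assignment. Color an arc 1 if it should be used when the variable of its gate is true, and 0 otherwise. Form the bipartite graph in which an arc $(i,j)$ joins the tail copy of $i$ to the head copy of $j$. Each gate is a 4-cycle of this graph with alternating colors.

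Suppose that two cycles of the bipartite graph belong to the same variable. Choose an arc $(i,j)$ of color 0 in the first and an arc $(i',j')$ of color 1 in the second. Add a node $w$, and replace these arcs by $(i,w),(w,j)$ of color 0 and $(i',w),(w,j')$ of color 1. The two cycles merge into one with alternating colors. The digraph remains simple, since $i\ne i'$ and $j\ne j'$. For each truth assignment, exactly one arc of the corresponding cover is subdivided by $w$, so its number of circuits is unchanged.

After fewer than $2s$ such steps, there is one alternating cycle per variable, and a cover is a choice of one color on each. There are fewer than $6s$ nodes. To reach $n$ nodes, replace one node by a directed path. $\square$

Below, we give cost 0 to the arcs of $D$ and cost 1 to all other arcs. The results also hold with costs 1 and 2, which satisfy the triangle inequality.

### 5.2 Running time

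By the sparsification lemma of Impagliazzo et al. (2001), ETH implies that 3-SAT with $s$ literal occurrences cannot be solved in time $2^{o(s)}$.

**Proposition 7.** *Let $p=p(n)$ be nondecreasing and computable in polynomial time, with $2\le p\le n/2$ for $n\ge4$ and $p=o(n/\log n)$. Under ETH, the $(2,p)$-bounding problem with costs in $\{0,1\}$ cannot be solved in time $2^{o(n/p)}$. If $p\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and all large $n$, the problem is NP-hard.*

*Proof.* Let $\Phi$ be a 3-SAT formula with $s$ literal occurrences, where $s$ is large. Choose the least $n\ge4$ with $n/p(n)\ge3s$. Then
$$n/p(n)\le2(n-1)/p(n-1)<6s,$$
and so $\log n=o(s)$. Apply Proposition 6 to $k=\lfloor p/2\rfloor$ copies of $\Phi$ on the same variables. This is possible because $6ks\le n$.

If $\Phi$ is satisfiable, then $D$ has a cover with $1+2k\ge p$ circuits, and $z_p=0$. Otherwise every cover in $D$ is a single circuit, and $z_2\ge1$. A number between $z_2$ and $z_p$ therefore decides $\Phi$, and time $2^{o(n/p)}$ would contradict ETH. If $p\le n^{1-\varepsilon}$, then $n\le(6s)^{1/\varepsilon}$ and the reduction is polynomial. $\square$

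In particular, computing $z_2$ is NP-hard. Any solution of the $(q,p)$-bounding problem also solves the $(2,p)$-bounding problem, so Propositions 5 and 7 match for every fixed $q$.

For growing $q$, we use the randomized Gap-ETH (Dinur 2016, Manurangsi & Raghavendra 2017). It states that, for some $\gamma>0$, no randomized algorithm distinguishes in time $2^{o(N)}$ between satisfiable 3-SAT formulas with $N$ variables and $O(N)$ clauses and those in which every assignment violates at least a fraction $\gamma$ of the clauses. The proof below is the usual amplification by sampling (see, e.g., Zuckerman 1996).

**Proposition 8.** *Let $p$ be as in Proposition 7. Let $q=q(n)$ be computable in polynomial time, with $2\le q\le p$ and $q(n)\le2q(n-1)$. Under the randomized Gap-ETH, the $(q,p)$-bounding problem cannot be solved in time $2^{o(qn/p)}$.*

*Proof.* Given a formula with $N$ variables, where $N$ is large, choose the least $n$ with $qn/p\ge80N/\gamma$. Then $qn/p=O(N)$ and $\log n=o(N)$. Apply Proposition 6 to $k=\lfloor p/2\rfloor$ formulas, each consisting of $\ell=\lfloor n/(9p)\rfloor$ clauses sampled independently and uniformly from the given formula. If that formula is satisfiable, then $z_p=0$.

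In the other case, $z_q=0$ requires an assignment that satisfies $r=\lceil(q-1)/2\rceil\ge q/4$ of the sampled formulas. For large $n$ we have $\ell\ge n/(10p)$ and $\ln k\le\gamma\ell/2$. The probability that such an assignment exists is thus at most
$$2^Nk^re^{-\gamma\ell r}\le2^Ne^{-\gamma qn/(80p)}\le(2/e)^N.$$
A number between $z_q$ and $z_p$ therefore distinguishes the two cases with high probability. $\square$

Under these assumptions, the exponent in Proposition 5 is optimal up to a factor $O(\log q)$.

### 5.3 Size of formulations

The same construction gives a bound that needs no complexity assumption. We use the theorem of Göös et al. (2018), which provides bounded-degree graphs on $\Theta(N)$ nodes whose stable set polytopes have no extended formulation with fewer than $2^{\Omega(N/\log N)}$ inequalities.

**Proposition 9.** *Let $p\ge2$, and let $\ell=n/p$ be sufficiently large. Consider a linear system, possibly with additional variables, whose projection $Q$ onto the arc variables satisfies $P_p\subseteq Q\subseteq P_2$. Then the system has $2^{\Omega(\ell/\log\ell)}$ inequalities.*

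*Proof.* Take a graph of Göös et al. on $\Theta(\ell)$ nodes. Let $\Phi$ have the clause $\neg u\vee\neg v$ for each edge $uv$ and the clause $v\vee\neg v$ for each node $v$. The degrees are bounded, so we can choose the graph small enough that $\Phi$ has at most $\ell/3$ literal occurrences. Construct $D$ from $\lfloor p/2\rfloor$ copies of $\Phi$.

Every cover in $D$ has either one circuit or at least $p$. Setting the variables of all arcs outside $D$ to zero therefore defines the same face of $P_p$ and of $P_2$, and this face is also the corresponding section of $Q$. Its vertices correspond to the stable sets of the graph, and a coordinate projection maps it onto the stable set polytope. The given system thus yields an extended formulation of that polytope with no additional inequalities. $\square$

For comparison, size $(ep)^{\ell}n^{O(1)}$ suffices. For each set $S$ with $2\le|S|\le\ell$, take the face of $P_1$ with no arcs between $S$ and its complement, and describe the convex hull of these faces by the method of Balas (1998).

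The systems 3I and 3I$^+$ of Bektaş et al. (2019), taken without the $(\le p)$ constraints, have polynomial size and admit every cover with at least $p$ circuits. Proposition 9 shows that, for $p=o(n/(\log n\log\log n))$ and large $n$, any such system has a cost vector for which its linear programming bound is below $z_2$. For odd $p$, the proof uses only covers with one or exactly $p$ circuits, so this conclusion also holds for complete HpMP formulations of polynomial size.

## 6 Symmetric instances

### 6.1 Two-node circuits allowed

Bektaş et al. (2019) note that their multi-cut inequalities do not improve the assignment bound when costs are symmetric. For fixed $p$, this is nevertheless the easy case of the $(\ge p)$ subproblem.

**Proposition 10.** *If the costs are symmetric, a cheapest cover with at least $p$ circuits can be found with $O(n^{2p+1})$ arithmetic operations.*

*Proof.* For each set $\mathcal M$ of at most $p-1$ disjoint two-node circuits, solve the assignment problem on the remaining nodes. Return the cheapest resulting cover that has at least $p$ circuits.

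To prove correctness, take an optimal cover $\sigma$ with as many two-node circuits as possible. If it has at least $p-1$ of them, choosing $p-1$ of them as $\mathcal M$ yields an optimal cover. Otherwise, let $\mathcal M$ consist of all of them, and let $V'$ be the set of remaining nodes.

Every circuit of $\sigma$ in $V'$ is odd, since an even one could be replaced by the two-node circuits along the cheaper of its two perfect matchings. There are therefore numbers $u_i$, $i\in V'$, with $u_i+u_j=c_{ij}$ whenever $i$ and $j$ are consecutive on a circuit. Consider any other pair $i,j\in V'$.

- If $i$ and $j$ lie on the same circuit, they divide it into two paths. Close the path with an even number of edges by the edge $ij$, and cover the interior of the other path by two-node circuits along it. The cost changes by $c_{ij}-u_i-u_j$.
- If they lie on different circuits, use the two-node circuit on $\{i,j\}$, and cover the rest of both circuits by two-node circuits along them. The cost changes by $2(c_{ij}-u_i-u_j)$.

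Both operations increase the number of circuits and the number of two-node circuits. By the choice of $\sigma$, we get $c_{ij}>u_i+u_j$. An optimal assignment on $V'$ thus uses only consecutive pairs. Since the circuits are odd, it consists of the same circuits as $\sigma$, up to orientation. $\square$

### 6.2 Two-node circuits not allowed

**Proposition 11.** *If two-node circuits are forbidden, finding a cheapest cover with at least two circuits is NP-hard, even for symmetric costs in $\{0,1\}$.*

*Proof.* Construct $D$ from a single 3-SAT formula. Replace each node $v$ by an undirected path $v^-v^0v^+$, and each arc $(u,v)$ by the edge $u^+v^-$. Every 2-factor contains both edges at each $v^0$. The 2-factors thus correspond to the covers in $D$, with the same number of components. Give cost 0 to these edges and cost 1 to all others. The optimal value is zero exactly when the formula is satisfiable. $\square$

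## 7 Conclusions

The $(\ge p)$ subproblem is NP-hard for $p=2$, but it becomes easier to bound as $p$ grows. For fixed $q$, a bound between $z_q$ and $z_p$ can be computed in polynomial time when $p=\Omega(n/\log n)$. Under ETH and the regularity assumptions of Proposition 7, this is impossible when $p=o(n/\log n)$. The positive result comes from a counting bound, which also shows that valid $(\ge q)$ inequalities only cut off points of entropy below $n\ln(Cq)$.

The constants are too large for computational use, and we report no experiments. Two questions remain open. The first is whether the factor $\log q$ in the exponent is necessary. The second is whether a cover with at least $q$ circuits and cost at most $z_p$ can always be constructed within the same time.

## References

Alweiss, R., Lovett, S., Wu, K. & Zhang, J. (2021), 'Improved bounds for the sunflower lemma', *Annals of Mathematics* **194**(3), 795–815.

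Balas, E. (1998), 'Disjunctive programming: properties of the convex hull of feasible points', *Discrete Applied Mathematics* **89**, 3–44.

Barbato, M. & Gouveia, L. (2023), 'The Hamiltonian p-median problem: polyhedral results and branch-and-cut algorithm', Optimization Online.

Bektaş, T., Gouveia, L. & Santos, D. (2019), 'Revisiting the Hamiltonian p-median problem: a new formulation on directed graphs and a branch-and-cut algorithm', *European Journal of Operational Research* **276**(1), 40–64.

Branco, I. M. & Coelho, J. D. (1990), 'The Hamiltonian p-median problem', *European Journal of Operational Research* **47**(1), 86–95.

Cook, S. A. & McKenzie, P. (1987), 'Problems complete for deterministic logarithmic space', *Journal of Algorithms* **8**(3), 385–394.

Dénes, J. (1959), 'The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs', *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* **4**, 63–70.

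Dinur, I. (2016), 'Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover', ECCC Report TR16-128.

Friedland, S. (1989), 'Every 7-regular digraph contains an even cycle', *Journal of Combinatorial Theory, Series B* **46**(2), 249–252.

Gollowitzer, S., Gouveia, L., Laporte, G., Pereira, D. L. & Wojciechowski, A. (2014), 'A comparison of several models for the Hamiltonian p-median problem', *Networks* **63**(4), 350–363.

Göös, M., Jain, R. & Watson, T. (2018), 'Extension complexity of independent set polytopes', *SIAM Journal on Computing* **47**(1), 241–269.

Gurvits, L. (2008), 'Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all', *The Electronic Journal of Combinatorics* **15**, R66.

Hörsch, F., Király, C., Mendoza-Cadena, M., Pap, G., Szabó, E. & Yamaguchi, Y. (2025), 'Odd and even harder problems on cycle-factors', arXiv:2510.18393.

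Impagliazzo, R., Paturi, R. & Zane, F. (2001), 'Which problems have strongly exponential complexity?', *Journal of Computer and System Sciences* **63**(4), 512–530.

Karger, D. R. & Stein, C. (1996), 'A new approach to the minimum cut problem', *Journal of the ACM* **43**(4), 601–640.

Linial, N., Samorodnitsky, A. & Wigderson, A. (2000), 'A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents', *Combinatorica* **20**(4), 545–568.

Manurangsi, P. & Raghavendra, P. (2017), 'A birthday repetition theorem and complexity of approximating dense CSPs', in *Proceedings of ICALP 2017*.

Sivashankar, V. (2026), 'Zero-sum cycles in regular digraphs', arXiv:2608.14515.

Zuckerman, D. (1996), 'On unapproximable versions of NP-complete problems', *SIAM Journal on Computing* **25**(6), 1293–1304.
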